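# Removing Strict Differentiability from the Nonsmooth Discrete Maximum Principle: Semialgebraic and More General Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shvartsman stated the nonsmooth discrete maximum principle in two versions: with the Michel–Penot subdifferential for differentiable dynamics, and with the limiting subdifferential for strictly differentiable dynamics. We obtain the limiting version when the dynamics is merely differentiable at the optimal trajectory, with subgradients that lie in both subdifferentials at once. We assume continuity of the dynamics in the state, convexity of the velocity sets near the trajectory, and Lipschitz cost and constraints. The number of equality constraints is arbitrary. All but two of them must have a directional derivative that is itself directionally differentiable, as Lipschitz semialgebraic and piecewise smooth functions do. Examples show that the result fails if the subdifferentials are merged into that of the Lagrangian, or if convexity is assumed only along the trajectory.

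**Keywords.** Discrete maximum principle, limiting subdifferential, equality constraints, stable zeros.

## I. INTRODUCTION AND PRELIMINARIES

Let $T=\{a,\dots,b-1\}$ and write $X=(x(a+1),\dots,x(b))$. We study the problem

$$
\begin{cases}
\text{Minimize } \varphi_0(X)\\
x(t+1)=f(t,x(t),u(t)),\quad u(t)\in U(t),\quad t\in T,\qquad x(a)=x_0,\\
\varphi_j(X)\le 0,\quad j=1,\dots,r_1,\\
\varphi_j(X)=0,\quad j=r_1+1,\dots,r_1+r_2,
\end{cases}\tag{1}
$$

where $x(t)\in\mathbb R^n$ and $U(t)\subset\mathbb R^m$.

Shvartsman [11] states a maximum principle for (1) with one subgradient for each function $\lambda_j\varphi_j$. Michel–Penot subgradients are used when $f$ is differentiable in $x$ at the optimal trajectory, and limiting subgradients when it is strictly differentiable. The underlying multiplier rules are due to Ioffe [7] and Mordukhovich [8]. We ask whether the two versions have to be kept apart.

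There is a reason to expect so. Equality constraints with merely differentiable data are treated by topological arguments, as in Halkin [5], whereas limiting subgradients come from penalization. Using an example of Bressan [3], Sussmann [12] showed in continuous time that transversality with the limiting normal cone can fail for merely differentiable dynamics.

In the positive direction, Ye [14] gave multiplier rules in which some functions are differentiable and others are Lipschitz. Treiman [13] stated a rule for Lipschitz data in terms of a small nonconvex generalized gradient, close in spirit to the blow-up subgradients used below. In our setting the constraints, composed with the dynamics, need be neither differentiable nor Lipschitz. We know of no earlier rule with limiting subgradients that covers an arbitrary number of such equality constraints.

Let $\varphi$ be Lipschitz near $x$. A vector $v$ is a *Fréchet subgradient* at $x$ if $\varphi(x+h)\ge\varphi(x)+\langle v,h\rangle+o(|h|)$. The *limiting subdifferential* $\partial^L\varphi(x)$ consists of the limits of Fréchet subgradients at points tending to $x$. The *Michel–Penot subdifferential* $\partial^M\varphi(x)$ consists of the vectors $v$ such that, for all $h$,

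$$
\langle v,h\rangle\le d^M\varphi(x,h):=\sup_e\limsup_{s\downarrow0}\frac{\varphi(x+s(e+h))-\varphi(x+se)}{s}.
$$

We put

$$
\partial^*\varphi(x):=\partial^L\varphi(x)\cap\partial^M\varphi(x).
$$

We say that $\varphi$ has **property (D)** at $x$ if the one-sided derivative $\varphi'(x;h)$ exists for all $h$, and the function $\varphi'(x;\cdot)$ has one-sided derivatives at every point in every direction.

This property concerns only the first-order approximation of $\varphi$ at $x$. It holds whenever $\varphi'(x;\cdot)$ is a difference of convex functions. Thus it holds for functions differentiable at $x$, Clarke regular functions, piecewise $C^1$ functions and differences of convex functions. It also holds for Lipschitz semialgebraic functions, whose directional derivatives are again Lipschitz and semialgebraic, and for lexicographically smooth functions [9].

Let $(\bar x,\bar u)$ be an optimal process in (1), with trajectory vector $\bar X$. We assume the following.

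**(A1)** For $t\in T$ and $u\in U(t)$, the map $f(t,\cdot,u)$ is continuous near $\bar x(t)$. The map $f(t,\cdot,\bar u(t))$ is differentiable at $\bar x(t)$.

**(A2)** For $t\in T$, the set $f(t,x,U(t))$ is convex for all $x$ near $\bar x(t)$.

**(A3)** All $\varphi_j$ are Lipschitz near $\bar X$. All but at most two of the equality constraint functions have property (D) at $\bar X$.

Set $H(t,p,x,u)=\langle p,f(t,x,u)\rangle$.

**Theorem 1.** *Under (A1)–(A3) there exist*

*(a) numbers $\lambda_0,\dots,\lambda_{r_1+r_2}$, not all zero, with $\lambda_j\ge0$ for $0\le j\le r_1$ and $\lambda_j\varphi_j(\bar X)=0$ for $1\le j\le r_1$;*

*(b) vectors*

$$
z_j=(z_{a+1,j},\dots,z_{b,j})\in\partial^*(\lambda_j\varphi_j)(\bar X),\qquad j=0,\dots,r_1+r_2;\tag{2}
$$

*(c) a function $p$ with*

$$
p(t)=H_x(t,p(t+1),\bar x(t),\bar u(t))-\sum_j z_{t,j}\quad(a<t<b),\qquad p(b)=-\sum_jz_{b,j},\tag{3}
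$$

*such that*

$$
H(t,p(t+1),\bar x(t),\bar u(t))=\max_{u\in U(t)}H(t,p(t+1),\bar x(t),u),\qquad t\in T.\tag{4}
$$

**Remark 1.** The conclusion is stronger than the two conclusions of [11] taken together. Consider the one-step system $x(1)=(u,u)$, $u\in\mathbb R$, with cost $\varphi_0(x)=-|x_1|+x_2^2\sin(1/x_2)$. Here $\partial^L\varphi_0(0)=\{\pm1\}\times[-1,1]$ and $\partial^M\varphi_0(0)=[-1,1]\times\{0\}$. Each set contains a vector orthogonal to $(1,1)$, but their intersection does not. So only (2) excludes the nonoptimal control $u=0$.

**Remark 2.** In [11], convexity is assumed only at $x=\bar x(t)$. Example 2 shows that this is insufficient, both here and in the statement given there. Example 1 shows that the sum of the vectors (2) cannot be required to lie in $\partial^L(\sum_j\lambda_j\varphi_j)(\bar X)$, even for semialgebraic $\varphi_j$. We do not decide whether Theorem 1 holds when three or more equality constraints lack property (D).

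Since the number of equality constraints is unrestricted, nonsmooth terms in the dynamics can also be treated.

**Corollary 1.** *Replace the dynamics in (1) by $x(t+1)=f(t,x(t),u(t))+\Psi(t,x(t))$. Assume (A1)–(A3), and let each component $\Psi_i(t,\cdot)$ be Lipschitz near $\bar x(t)$ and have property (D) at $\bar x(t)$. Then Theorem 1 holds with the first equation in (3) replaced by*

$$
p(t)\in H_x(t,p(t+1),\bar x(t),\bar u(t))-\sum_{i=1}^n\partial^*\big(-p_i(t+1)\Psi_i(t,\cdot)\big)(\bar x(t))-\sum_jz_{t,j}.
$$

We deduce Theorem 1 from a multiplier rule that is not tied to discrete time.

**Theorem 2.** *Let $\Omega\subset\mathbb R^N$ be convex, with $0\in\Omega$. Let $g:\Omega\to\mathbb R^d$ be continuous near $0$, with $g(y)=\bar X+Ay+o(|y|)$ for a linear map $A$. Assume (A3). Suppose that $0$ locally minimizes $\varphi_0\circ g$ on $\Omega$ subject to $\varphi_j\circ g\le0$ for $1\le j\le r_1$ and $\varphi_j\circ g=0$ for $j>r_1$. Then there are $\lambda_j$ as in (a) and $z_j\in\partial^*(\lambda_j\varphi_j)(\bar X)$ such that*

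$$
\Big\langle\sum_jz_j,\,Ay\Big\rangle\ge0\qquad\text{for all }y\in\Omega.\tag{5}
$$

We use the following standard facts about locally Lipschitz functions ([8]; [10], Chapters 8–10). The map $\partial^L\varphi$ is locally bounded, has closed graph and nonempty values, and contains $0$ at local minimizers. For $\lambda\ge0$ and linear $A$,

$$
\partial^L(\lambda\varphi)=\lambda\partial^L\varphi,\qquad
\partial^L(\varphi+\psi)\subset\partial^L\varphi+\partial^L\psi,\qquad
\partial^L(\varphi\circ A)(y)\subset A^T\partial^L\varphi(Ay).
$$

If $\theta$ is $C^1$ near $F(y)$ and $\lambda=\nabla\theta(F(y))$, then $\partial^L(\theta\circ F)(y)\subset\sum_j\partial^L(\lambda_jF_j)(y)$.

**Lagrange Multiplier Rule** ([8], Theorem 5.21). *Let $\bar y$ locally minimize $F_0$ on a closed convex set $P$ subject to finitely many constraints $F_j\le0$ or $F_j=0$, all functions being Lipschitz near $\bar y$. Then*

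$$
0\in\sum_j\partial^L(\lambda_jF_j)(\bar y)+N(\bar y,P)
$$

*for some $\lambda\ne0$ whose entries for the cost and the inequalities are nonnegative. Here $N$ is the normal cone of convex analysis.*

The proof rests on the following observation. If (5) fails, the first-order approximations of the equality constraints satisfy a constraint qualification even when their subgradients are taken at *different* points. We may therefore translate one equation while keeping the others fixed. At a suitable zero this allows us to replace the equations, one at a time, by linear ones. It follows that the system stays solvable under small continuous perturbations, which contradicts optimality.

Section II carries out this argument. Section III proves the results above, and Section IV contains the examples.

## II. STABLE ZEROS OF INDEPENDENT SYSTEMS

A *blow-up* of a locally Lipschitz map $\varphi$ at $x$ is a locally uniform limit of the maps $(\varphi(x+s_\nu\,\cdot)-\varphi(x))/s_\nu$, where $s_\nu\downarrow0$. Blow-ups exist by the Arzelà–Ascoli theorem and are globally Lipschitz. If $\varphi'(x;\cdot)$ exists, it is the only blow-up, and $\varphi(x+h)=\varphi(x)+\varphi'(x;h)+o(|h|)$.

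**Lemma 1.** *If $\psi$ is a blow-up of a real function $\varphi$ at $x$, then $\partial^L(\lambda\psi)(y)\subset\partial^*(\lambda\varphi)(x)$ for all $y$ and all $\lambda\in\mathbb R$.*

*Proof.* We may take $\lambda=1$. Since $\partial^*\varphi(x)$ is closed, it suffices to consider a Fréchet subgradient $v$ of $\psi$ at $y$.

For $s>0$ we have $\psi(y+sh)-\psi(y)\le s\,d^M\varphi(x,h)$. Hence $v\in\partial^M\varphi(x)$.

For $\varepsilon>0$, the point $y$ is a strict local minimizer of $\psi-\langle v,\cdot\rangle+\varepsilon|\cdot-y|$. If $\psi$ is replaced by the rescalings that converge to it, the resulting functions have local minimizers $y_\nu\to y$. Thus $v$ is within $\varepsilon$ of $\partial^L\varphi(x+s_\nu y_\nu)$. Letting $\nu\to\infty$ and then $\varepsilon\to0$ gives $v\in\partial^L\varphi(x)$. ∎

In particular, $\partial^*\varphi(x)$ is nonempty.

Let $c>0$. A Lipschitz map $F=(F_1,\dots,F_r):\mathbb R^N\to\mathbb R^r$ is called **$c$-independent** if

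$$
\Big|\sum_jv_j\Big|\ge c\sum_j|\lambda_j|\qquad\text{whenever } v_j\in\partial^L(\lambda_jF_j)(y_j),\tag{6}
$$

for all $\lambda\in\mathbb R^r$ and all points $y_1,\dots,y_r$. By Lemma 1, this property is preserved when any component is replaced by one of its blow-ups.

A continuous map $F$ is **stable** on a compact set $B$ if there is $\delta>0$ such that every continuous $G:B\to\mathbb R^r$ with $\max_B|G-F|<\delta$ has a zero.

**Proposition 1.** *Let $F$ be $c$-independent, and let all but at most two of its components be directionally differentiable everywhere. Then every open set containing a zero of $F$ contains a compact set on which $F$ is stable.*

We need five more lemmas. The first is the usual covering estimate.

**Lemma 2.** *Let $F$ be $c$-independent and $K=2/c$. For all $y\in\mathbb R^N$ and $w\in\mathbb R^r$ there is $y'$ with $F(y')=w$ and $|y'-y|\le K|F(y)-w|$.*

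*Proof.* Let $y'$ minimize the coercive function $|F(\cdot)-w|+\frac c2|\cdot-y|$. If $F(y')\neq w$, there are a unit vector $\lambda$ and $v_j\in\partial^L(\lambda_jF_j)(y')$ with $|\sum v_j|\le c/2$, contrary to (6). So $F(y')=w$. Comparing the values at $y'$ and $y$ gives the estimate. ∎

The next lemma is the main step. Its comparison of a function with its translates recalls the sliding method for elliptic equations [2].

**Lemma 3.** *Let $F$ be $c$-independent, with nonempty zero set $Z$. Suppose that $F_k$ is positively homogeneous and*

$$
F_k(z+e)=F_k(e)\qquad\text{for all }z\in Z,\ e\in\mathbb R^N.\tag{7}
$$

*Let $F_k$ be differentiable at $e_0$, and put $\ell=\langle\nabla F_k(e_0),\cdot\rangle$. Then $\operatorname{sign}\ell=\operatorname{sign}F_k$ on the set*

$$
Y=\{y: F_j(y)=0\text{ for all }j\ne k\}.
$$

*Proof.* By homogeneity,

$$
\ell(y)=\lim_{s\to+\infty}\big[F_k(y+se_0)-F_k(se_0)\big].\tag{8}
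$$

So (7) gives $\ell=0$ on $Z$.

Let $y_0\in Y$ with $F_k(y_0)>0$, and fix $e\in\mathbb R^N$. Minimize

$$
F_k(y+e)+\tfrac c2|y-y_0|\qquad\text{over the closed set } Y_+=\{y\in Y:F_k(y)\ge0\}.
$$

On $Y_+$ the first term is at least $-L|e|$, where $L$ is a Lipschitz constant of $F_k$. Hence a minimizer $z$ exists.

Suppose that $F_k(z)>0$. Then $z$ is a local minimizer on $Y$. The Lagrange Multiplier Rule gives $\lambda\ne0$ with $\lambda_k\ge0$ and

$$
v_k\in\partial^L(\lambda_kF_k)(z+e),\qquad v_j\in\partial^L(\lambda_jF_j)(z)\ \ (j\ne k),\qquad\Big|\sum_jv_j\Big|\le\tfrac c2\lambda_k.
$$

This contradicts (6). Therefore $z\in Z$, and by (7),

$$
F_k(y_0+e)\ge F_k(z+e)+\tfrac c2|z-y_0|\ge F_k(e)+\tfrac c2\operatorname{dist}(y_0,Z).
$$

This holds for every $e$, so (8) yields $\ell(y_0)\ge\frac c2\operatorname{dist}(y_0,Z)>0$.

If $F_k(y_0)<0$, apply the same argument after replacing $F_k$ by $-F_k$, which preserves (6). ∎

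Condition (7) can be obtained by blowing up at a suitable zero. We combine Baire's theorem with the cone-splitting principle of geometric analysis (see, e.g., [4]): homogeneity about two points implies translation invariance.

**Lemma 4.** *Let $F$ be $c$-independent, with zero set $Z$, and let $F_j$, $j\in J$, be directionally differentiable everywhere. For all $z_0$ in a dense subset of $Z$, every blow-up $\hat F$ of $F$ at $z_0$ satisfies*

$$
\hat F_j(z+e)=\hat F_j(e)\qquad\text{whenever } j\in J,\ \hat F(z)=0,\ e\in\mathbb R^N.
$$

*Proof.* Put $\Phi=(F_j)_{j\in J}$. For positive integers $i,k$ let

$$
Z_{ik}=\{z\in Z:\ |\Phi(z+2y)-2\Phi(z+y)|\le|y|/i\ \text{ for all }|y|\le1/k\}.
$$

These sets are closed. For each $i$ their union over $k$ is $Z$, because $\Phi(z+y)=\Phi'(z;y)+o(|y|)$ for $z\in Z$. By Baire's theorem, the set $\bigcap_i\bigcup_k\operatorname{int}_ZZ_{ik}$ is dense in $Z$. Take $z_0$ in this set.

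Let $\hat F=\lim F(z_0+s_\nu\,\cdot)/s_\nu$ and $\hat F(z)=0$. Lemma 2 gives points $z_\nu\in Z$ with $z_\nu=z_0+s_\nu z+o(s_\nu)$. For each $i$ there is $k$ such that $z_\nu\in Z_{ik}$ for all large $\nu$. Apply the defining inequality at $z_\nu$ with increment $s_\nu y$, divide by $s_\nu$, and let $\nu\to\infty$ and then $i\to\infty$. We obtain

$$
\hat\Phi(z+2y)=2\hat\Phi(z+y)\qquad\text{for all }y.
$$

The map $\hat\Phi=\Phi'(z_0;\cdot)$ is positively homogeneous, so the right side equals $\hat\Phi(2z+2y)$. Now put $e=z+2y$. ∎

**Lemma 5.** *Let continuous maps $F,F^1$ have the same zero set $Z$, and suppose that the segment $[F(y),F^1(y)]$ avoids $0$ for $y\notin Z$. If $F^1$ is stable on $B$, then so is $F$.*

*Proof.* Let $3\eta$ be a stability constant for $F^1$, and put $\rho=|F|+|F^1|$. Choose a continuous $\theta:B\to[0,1]$ equal to $0$ where $\rho\le\eta$ and to $1$ where $\rho\ge2\eta$. By compactness there is $\delta\in(0,\eta)$ such that $|(1-\theta)F+\theta F^1|\ge\delta$ on $B\cap\{\rho\ge\eta\}$.

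Let $G$ be continuous with $\max_B|G-F|<\delta$. The map $G^1=(1-\theta)G+\theta F^1$ satisfies $\max_B|G^1-F^1|<3\eta$, so it has a zero $y$. The choice of $\delta$ forces $\rho(y)<\eta$. Hence $G(y)=G^1(y)=0$. ∎

The last lemma accommodates the two exceptional constraints. Its lifting and counting argument is in the spirit of the theory of Lipschitz quotient maps [1].

**Lemma 6.** *Let $F=(\Lambda,G)$ be $c$-independent, where $\Lambda$ is linear, $G$ has $s\le2$ components, and $G(0)=0$. Then $F$ is stable on some compact set.*

*Proof.* By Lemma 2, $\Lambda$ is onto. Let $R$ be a linear right inverse and $V=\ker\Lambda$. If $s=0$, then $F\circ R$ is the identity and Brouwer's theorem applies.

For $s=1,2$ it suffices to find a continuous map $\sigma$ from the closed unit ball of $\mathbb R^s$ into $V$ such that $G\circ\sigma$ has no zero on the boundary and has nonzero degree. Indeed, the homotopy

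$$
(\xi,\omega)\mapsto\big(\xi,\ G(\sigma(\omega)+\tau R\xi)\big),\qquad 0\le\tau\le1,
$$

then has no zero on the boundary of $\{|\xi|\le1,\ |\omega|\le1\}$. Hence $F(\sigma(\omega)+R\xi)$ has nonzero degree, which implies stability.

For $s=1$, Lemma 2 gives points of $V$ at which $G=-1$ and $G=1$. Let $\sigma$ parametrize the segment between them.

For $s=2$, identify $\mathbb R^2$ with $\mathbb C$. Every loop in $V$ extends to a disc in $V$, so we need a loop in $V\setminus G^{-1}(0)$ along which $G$ has nonzero winding number. Suppose there is none. Then $G=|G|e^{i\vartheta}$ on this set for a continuous real function $\vartheta$. If $L$ is a Lipschitz constant of $G$, then following the segment from $y$ to $y'$ shows that

$$
|y'-y|\le|G(y)|/(2L)\quad\Longrightarrow\quad|\vartheta(y')-\vartheta(y)|\le\pi/6.\tag{9}
$$

Choose a positive integer $Q$ such that $\varepsilon=2\pi/Q\le\min\{1,1/(4KL)\}$. Given $y\in V\setminus G^{-1}(0)$ and $\zeta\in\{\varepsilon,i\varepsilon\}$, Lemma 2 provides $y'\in V$ with

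$$
G(y')=e^\zeta G(y),\qquad|y'-y|\le2K\varepsilon|G(y)|.
$$

By (9), $\vartheta(y')=\vartheta(y)+\operatorname{Im}\zeta$. Call the passage from $y$ to $y'$ a $\zeta$-step.

Fix a positive integer $M$. Choose a positive integer $k$ with $e^{-k\varepsilon}\le1/M$, and a point $y_0\in V$ with $G(y_0)=e^{-k\varepsilon}$ and $|y_0|\le K$. For $q=1,\dots,M$, start at $y_0$, make $qQ$ steps with $\zeta=i\varepsilon$, and then make $k$ steps with $\zeta=\varepsilon$. The first stage has length at most $4\pi K$. The second has length at most $2K\varepsilon\sum_{l\ge1}e^{-l\varepsilon}\le2K$. The endpoints satisfy

$$
G(y_q)=1,\qquad\vartheta(y_q)=\vartheta(y_0)+2\pi q,\qquad|y_q|\le(3+4\pi)K.
$$

By (9), these $M$ points are more than $1/(2L)$ apart. For large $M$ this is impossible in a fixed ball of $V$. ∎

*Proof of Proposition 1.* Let $O$ be the open set, and let $J$ index the directionally differentiable components. Choose a zero $z_0\in O$ as in Lemma 4, and a blow-up $\hat F=\lim F(z_0+s_\nu\,\cdot)/s_\nu$. Then $\hat F$ is $c$-independent and $\hat F(0)=0$. Each $\hat F_k$ with $k\in J$ is positively homogeneous and satisfies (7) for the zero set $\hat Z$ of $\hat F$.

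Take $k\in J$. By Rademacher's theorem, $\hat F_k$ has a point of differentiability. Replace $\hat F_k$ by the linear function $\ell$ of Lemma 3. Since $\ell$ is a blow-up of $\hat F_k$, the new system is $c$-independent. By Lemma 3, every convex combination of the old and new systems has zero set $\hat Z$. Thus Lemma 5 applies to the two systems, and (7) still holds for the remaining indices in $J$.

Repeating this step for all $k\in J$ produces a system as in Lemma 6. That system is stable on some compact set $B$, and by Lemma 5 so is $\hat F$. Stability on $B$ is an open property in the uniform norm. Therefore, for large $\nu$, the map $F$ is stable on $z_0+s_\nu B\subset O$. ∎

## III. PROOFS OF THEOREMS 1 AND 2

*Proof of Theorem 2.* Passing to the span of $\Omega$, we may assume that $\Omega$ has nonempty interior. We discard the inactive inequalities, assigning them $\lambda_j=0$ and $z_j=0$, and subtract a constant from $\varphi_0$. Then $\varphi_j(\bar X)=0$ for all $j$.

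Let $\mathcal M$ be the set of pairs $(\lambda,z)$ satisfying (a), $\sum|\lambda_j|=1$ and $z_j\in\partial^*(\lambda_j\varphi_j)(\bar X)$. It is nonempty and compact, because $\partial^*(\pm\mu\varphi_j)=\mu\,\partial^*(\pm\varphi_j)$ for $\mu\ge0$. Put

$$
W=\Big\{A^T\sum_jz_j:(\lambda,z)\in\mathcal M\Big\}.
$$

Suppose that (5) fails for every element of $\mathcal M$. Then for each $w\in W$ there is $h\in\operatorname{int}\Omega$ with $\langle w,h\rangle<0$. By compactness, finitely many such vectors $h_1,\dots,h_l$ serve all $w\in W$. The polytope $P=\operatorname{conv}\{0,h_1,\dots,h_l\}$ satisfies

$$
P\setminus\{0\}\subset\operatorname{int}\Omega,\qquad c:=\operatorname{dist}\big(-W,N(0,P)\big)>0.\tag{10}
$$

Choose blow-ups $\psi_j$ of the $\varphi_j$ at $\bar X$ along a common sequence $s_\nu$, and set $F_j=\psi_j\circ A$. Lemma 1 and the chain rule give

$$
\partial^L(\lambda F_j)(y)\subset A^T\partial^*(\lambda\varphi_j)(\bar X)\qquad\text{for all }y\text{ and }\lambda.\tag{11}
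$$

Since $0\in N(0,P)$, it follows from (10) and (11) that $F=(F_j)_{j>r_1}$ is $c$-independent. By (A3), all but at most two of its components are directionally differentiable everywhere.

Consider the auxiliary problem

$$
\begin{cases}
\text{Minimize }F_0(y)+\frac c2|y|\ \text{ over }y\in P,\\
F_j(y)+\frac c2|y|\le0\quad(1\le j\le r_1),\qquad F(y)=0.
\end{cases}
$$

The origin is feasible and has cost $0$. If it were optimal, the Lagrange Multiplier Rule and (11) would give $\operatorname{dist}(-W,N(0,P))\le c/2$. So there is a feasible point with negative cost. This point is nonzero, and hence is a zero of $F$ in the open set

$$
O=\{y\in\operatorname{int}\Omega:\ F_j(y)<0,\ j=0,\dots,r_1\}.
$$

By Proposition 1, $F$ is stable on a compact set $B\subset O$. If $r_2=0$, let $B$ be a single point of $O$.

For large $\nu$ we have $s_\nu B\subset\Omega$, and the functions $y\mapsto\varphi_j(g(s_\nu y))/s_\nu$ are continuous on $B$. They converge to $F_j$ uniformly on $B$, because $\varphi_j$ is Lipschitz and $g(s_\nu y)=\bar X+s_\nu Ay+o(s_\nu)$ uniformly on $B$. Thus for all large $\nu$ there is $y_\nu\in B$ with

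$$
\varphi_j(g(s_\nu y_\nu))=0\quad(j>r_1),\qquad\varphi_j(g(s_\nu y_\nu))<0\quad(0\le j\le r_1).
$$

Since $s_\nu y_\nu\to0$, the discarded inequalities also hold. This contradicts local optimality. ∎

*Proof of Theorem 1.* Fix finitely many pairs $(\theta_i,v_i)$, $i=1,\dots,N$, with $\theta_i\in T$ and $v_i\in U(\theta_i)$. Let $\Omega=\{y\in\mathbb R^N:y_i\ge0,\ \sum y_i\le1\}$. For $y\in\Omega$ define $x^y(a)=x_0$ and

$$
x^y(t+1)=f(t,x^y(t),\bar u(t))+\sum_{i:\,\theta_i=t}y_i\big[f(t,x^y(t),v_i)-f(t,x^y(t),\bar u(t))\big].
$$

By (A1) and induction on $t$, the map $y\mapsto x^y(t)$ is continuous near $0$, and $x^y(t)=\bar x(t)+\xi^y(t)+o(|y|)$. Here $\xi^y(a)=0$ and

$$
\xi^y(t+1)=f_x(t,\bar x(t),\bar u(t))\,\xi^y(t)+\sum_{i:\,\theta_i=t}y_i\Delta_i,
$$

with $\Delta_i=f(\theta_i,\bar x(\theta_i),v_i)-f(\theta_i,\bar x(\theta_i),\bar u(\theta_i))$. By (A2), $x^y$ is a trajectory of the control system for all small $y\in\Omega$.

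Apply Theorem 2 to $g(y)=(x^y(a+1),\dots,x^y(b))$. Normalize the multipliers so that $(\lambda,z)\in\mathcal M$, and define $p$ by (3). Summation by parts turns (5) into

$$
0\le\sum_{t=a+1}^b\Big\langle\sum_jz_{t,j},\,\xi^y(t)\Big\rangle=-\sum_iy_i\langle p(\theta_i+1),\Delta_i\rangle,\qquad y\in\Omega.
$$

Thus $\langle p(\theta_i+1),\Delta_i\rangle\le0$ for every $i$.

For each pair $(\theta,v)$, this inequality defines a closed subset of the compact set $\mathcal M$. We have shown that these subsets have the finite intersection property. Any element of their intersection satisfies (4). ∎

*Proof of Corollary 1.* Introduce a free control $v(t)\in\mathbb R^n$ and a state $w$, with

$$
x(t+1)=f(t,x(t),u(t))+v(t),\qquad w(t+1)=v(t),\qquad w(a)=0.
$$

Add the scalar constraints $\Psi_i(t,x(t))-w_i(t+1)=0$ for $t\in T$ and $1\le i\le n$. They have property (D), so Theorem 1 applies. Denote their multipliers by $\mu_i(t)$.

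The adjoint variable of $w$ at time $t+1$ is $\mu(t)$. Maximization over $v$ therefore gives $\mu(t)=-p(t+1)$, and (3) becomes the stated inclusion. If all $\lambda_j$ vanished, backward induction from $p(b)=0$ would give $p=0$ and $\mu=0$, contrary to nontriviality. ∎

## IV. EXAMPLES

For Lipschitz problems, the limiting multiplier rule also holds in a sharper form, with the subdifferential of the whole Lagrangian [8]. Theorem 1 has no such sharpening. The idea that a topological obstruction can defeat a transversality condition goes back to [3], [12].

**Example 1 (the subdifferentials cannot be merged).** Define $h:\mathbb C^2\to\mathbb R^3$ and $q:\mathbb C\to\mathbb C$ by

$$
h(\alpha,\beta)=\frac{(2\alpha\bar\beta,\ |\alpha|^2-|\beta|^2)}{\sqrt{|\alpha|^2+|\beta|^2}},\qquad q(\gamma)=\frac{\gamma^2}{|\gamma|},
$$

with value $0$ at the origin. Both maps are semialgebraic, Lipschitz, positively homogeneous, norm-preserving and onto. Both are submersions away from the origin.

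There is $c>0$ such that every Fréchet subgradient of $\langle\mu,h\rangle$ has norm at least $c|\mu|$. Away from the origin this follows from homogeneity and compactness of the sphere. At the origin it follows by testing with a unit vector that $h$ maps to $-\mu/|\mu|$. The same holds for $q$. Consequently $F=h\times q:\mathbb R^6\to\mathbb R^5$ satisfies

$$
0\notin\partial^L\langle\mu,F\rangle(0)\qquad\text{for all }\mu\ne0.\tag{12}
$$

The restriction $F:S^5\to S^4$ is the degree-two self-map $\mathrm{id}\times q$ of $S^5$ followed by $h\times\mathrm{id}$. Since $\pi_5(S^4)=\mathbb Z/2$ [6], it is null-homotopic. So there is a continuous map $\tilde F:\mathbb R^6\to\mathbb R^5\setminus\{0\}$ equal to $F$ outside the unit ball. Put

$$
E(y,s)=F(y)-s^2\tilde F(y/s^2)\quad(s\neq0),\qquad E(y,0)=0.
$$

Then $|E(y,s)|\le s^2\max|F-\tilde F|$. Hence $E$ is continuous and has derivative zero at the origin.

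Take $a=0$, $b=2$, $x_0=0$, $U(t)=\mathbb R^7$, the state $x=(y,s,\eta)\in\mathbb R^6\times\mathbb R\times\mathbb R^5$, and

$$
f(0,x,u)=(u,0),\qquad f(1,x,u)=(y,s,E(y,s)).
$$

Minimize $s(2)$ subject to $F(y(2))-\eta(2)=0$. Since $\tilde F$ has no zeros, feasibility forces $s(2)=0$ and then $y(2)=0$. So the zero process is optimal, and (A1)–(A3) hold.

An element of the limiting subdifferential of the Lagrangian has only an $x(2)$-component. This component is $(v,\lambda_0,-\mu)$ with $v\in\partial^L\langle\mu,F\rangle(0)$. The adjoint equation gives $p(1)=-(v,\lambda_0,0)$, and (4) at $t=0$ forces $v=0$ and $\lambda_0=0$. By (12), $\mu=0$ as well. Thus no nontrivial multipliers exist in the merged form.

**Example 2 (convexity along the trajectory is not enough).** Let $n=2$, $a=0$, $b=2$, $x_0=0$, $U(t)=[0,1]$, and

$$
f(0,x,u)=(u,0),\qquad f(1,x,u)=(u,\min\{|x_1|,u\}).
$$

With no further constraints, minimize the convex function

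$$
\varphi_0=\max\{x_1(1)-2x_1(2),\ x_1(2)-2x_1(1)\}+x_2(2).
$$

Along any process the cost equals $|u(0)-u(1)|$, so $\bar u=0$ is optimal. The dynamics is continuous, $f(t,\cdot,0)\equiv0$, and both sets $f(t,\bar x(t),U(t))=[0,1]\times\{0\}$ are convex.

Normalize $\lambda_0=1$. Every subgradient of $\varphi_0$ at the origin has the form $((\gamma_1,0),(\gamma_2,1))$ with $\gamma_1+\gamma_2=-1$. Then (3) gives $p(1)=-(\gamma_1,0)$ and $p(2)=-(\gamma_2,1)$. Condition (4) requires $\gamma_1\ge0$ and $\gamma_2\ge0$, which is impossible.

Each of these two inequalities can be satisfied separately. Varying the control at one instant, as in the outline in [11], gives only such time-dependent choices. Assumption (A2) permits the simultaneous variations used in Section III.
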